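# NEAR-OPTIMALITY OF INTERIOR-POINT INFEASIBILITY DETECTORS IN THE TWO-PARTY MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two parties each hold a convex body in the unit ball of $R^n$. The bodies either share a ball of radius $\rho$ or lie at distance at least $\rho$. By following the shifted central path of Nesterov, Todd and Ye, the parties can decide which case holds in $O(\sqrt n\ln\frac n\rho)$ rounds, with messages of $O(n^2\ln\frac n\rho)$ bits. We prove that this is nearly optimal among all protocols, in both factors at once. For every $\epsilon>0$ there is $\delta>0$ such that, for large $n$ and $3\ln n\le\ln\frac1\rho\le 2^{n^\delta}$, every randomized protocol with messages of at most $2^{n^\delta}$ bits needs $n^{1/2-\epsilon}\ln\frac1\rho$ rounds. The bound uses no complexity hypothesis and puts no restriction on local computation.

We also show that, for any prescribed polynomial message length, $n^{1/2-\epsilon}$ rounds are already needed for linear programs with polynomially many inequalities and accuracy $1/n$. The same bound holds for the number of passes of a streaming algorithm with a prescribed polynomial amount of memory.

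## 1 Introduction

Nesterov, Todd and Ye [16] showed that a strictly feasible or strictly infeasible conic problem can be recognized, with no feasible point given, in
$$O\left(\sqrt\nu\,\ln\frac{\nu}{\rho_\cdot}\right) \tag{1.1}$$
iterations. Here $\nu$ is the parameter of a self-concordant barrier [14] and $\rho_\cdot$ measures feasibility or infeasibility. Their approach has been extended to non-conic formulations [11], and the exponent $1/2$ has been improved for special problems (see, for example, [22]). It is natural to ask whether (1.1) reflects the difficulty of detecting infeasibility or only the limitations of Newton's method.

Lower bounds for interior-point methods usually restrict the steps or keep the iterates near a central path [1, 6, 15, 19]. For parallel convex minimization, Nemirovski [13] proved that about $n^{1/3}\ln\frac1\epsilon$ rounds are necessary, and Bubeck et al. [5] obtained about $\sqrt n$ rounds at polynomial accuracy. Those results concern local oracles. They do not cover barriers, whose derivatives at one point depend on the whole set.

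We study a model that admits all barriers at once. The constraints are divided between two parties, who may compute anything but exchange only messages of limited length. An interior-point iteration takes two rounds, since it suffices to exchange a gradient, a Hessian and the next point; see [8, 12] for distributed and streaming implementations. Bounds on the total communication [4, 20, 21] say little about rounds when a message can hold a Hessian. Arjevani and Shamir [2] bound the number of rounds under restrictions on the local computations. The closest unrestricted result that we know is that of Assadi, Karpov and Zhang [3], who bound the rounds for linear programs in the plane in terms of the number of constraints.

Our main result (Theorem 3) is that deciding whether two convex bodies in $R^n$ intersect, with margin $\rho$, requires
$$n^{1/2-\epsilon}\ln\tfrac1\rho$$
rounds. This holds for large $n$ and $\rho\le n^{-3}$, provided that the message length and $\ln\frac1\rho$ are at most $2^{n^\delta}$, where $\delta=\delta(\epsilon)>0$. The shifted central path attains the bound up to a factor $O(n^\epsilon)$ (Theorem 1). Thus (1.1) is nearly optimal for every method that examines the two factors of a product cone separately and receives answers of at most that length. This is so for any choice of barriers, derivatives or parallel queries.

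The polytopes in Theorem 3 can have exponentially many vertices. At polynomial accuracy, and against messages of a prescribed polynomial length, we obtain the bound $n^{1/2-\epsilon}$ for linear programs of polynomial size (Theorem 4). None of these results applies to an algorithm that can keep all the data in one place.

The proofs reduce from pointer chasing [18, 23] and rest on two constructions. The first represents $T$ steps of a pointer chase in dimension about $T^2$, with a polynomial margin. The second repeats this any number of times at finer and finer scales, using only one more coordinate. Polynomial fingerprints and hierarchical searches for a first difference are familiar in communication complexity [17]. Polynomial encodings were used to control errors along simulated computations in [7, 10], and nested rescaled instances appear in [3, 13]. We have not found either of our two constructions in the literature.

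Section 2 defines the problem and relates its margin to the measures of [16]. Section 3 gives the upper bound. Sections 4 and 5 contain the two constructions, and Section 6 derives the lower bound. Section 7 treats linear programs.

## 2 The two-party problem and its conic form

Fix $n\ge2$ and $0<\rho\le1/2$. Norms without a subscript are Euclidean. A *$\rho$-instance* is a pair of compact convex subsets $P_1,P_2$ of the unit ball of $R^n$. Each contains a ball of radius $\rho$, and one of the following holds:

1. $P_1\cap P_2$ contains a ball of radius $\rho$ (the instance is *feasible*);
2. the distance between $P_1$ and $P_2$ is at least $\rho$ (the instance is *infeasible*).

**Definition 1** *A* detector with $R$ rounds and message length $\beta$ *is a protocol of the following kind. Party $i$ knows $P_i$, and the parties share random bits. In each round each party sends at most $\beta$ bits, which may depend in any way on its input, the random bits and the earlier rounds. The messages and the random bits determine an answer, which must be correct with probability at least $2/3$ on every $\rho$-instance.*

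A detector is not required to produce a certificate.

Let $K_i:=\{(\tau p,\tau):p\in P_i,\ \tau\ge0\}$. This cone has an $(n+1)$-logarithmically homogeneous self-concordant barrier $F_i$ [9]. Put
$$K:=K_1\times K_2,\qquad F(x_1,x_2):=F_1(x_1)+F_2(x_2),\qquad \nu:=2n+2.$$
Write $\|h\|_x:=\langle F''(x)h,h\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. For $x\in\operatorname{int}K$ we use the following facts from [14, Chapter 2]:
$$\|h\|_x\le1\ \Rightarrow\ x+h\in K,\qquad\qquad h\in K\ \Rightarrow\ \|h\|_x\le\langle-F'(x),h\rangle, \tag{2.1}$$
$$\langle F'(x),x\rangle=-\nu,\qquad \|x\|_x=\|F'(x)\|_x^*=\sqrt\nu. \tag{2.2}$$
They also hold for the dual barrier on $K^*$.

Let $p_i$ be the center of a ball of radius $\rho$ in $P_i$. Set $x_0:=((p_1,1),(p_2,1))$ and $s_0:=-F'(x_0)$. Then
$$x_0+h\in K\quad\text{whenever }\|h\|\le\rho/4. \tag{2.3}$$
Indeed, for a component $(h',h'')\in R^n\times R$ of $h$, the point $(p_i+h')/(1+h'')$ is within $\sqrt2\|h\|/(1-\|h\|)\le\rho$ of $p_i$.

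For $u\in R^{n+1}$ define
$$x(u):=x_0+(u,u),\qquad \tau(u):=1+u^{(n+1)}.$$
If $x(u)\in K$, then $x(u)=\tau(u)((p,1),(p',1))$ with $p\in P_1$, $p'\in P_2$ and $\tau(u)(p-p')=p_1-p_2$. Hence $\|x(u)\|\le2\tau(u)$, and
$$\tau(u)\le2/\rho\quad\text{if the instance is infeasible.} \tag{2.4}$$

The instance corresponds to the conic problem
$$\min\{\langle s_0,x\rangle:\ x_1=x_2,\ x_1^{(n+1)}=1,\ x\in K\}. \tag{2.5}$$
Recall the measures of [16] for the starting point $x_0$, $s_0$, $\tau_0=1$. In the feasible case,
$$\rho_f:=\max\{\alpha:\ \hat x-\alpha x_0\in K,\ \hat s-\alpha s_0\in K^*\},$$
where $(\hat x,\hat s)$ is the primal-dual feasible pair with $\hat s=-F'(\hat x)$. In the infeasible case,
$$\rho_p:=\max\{\alpha:\ x_0-\alpha x(\hat u)\in K,\ 1-\alpha\tau(\hat u)\ge0\},$$
where $\hat u$ minimizes $F(x(u))-\ln\tau(u)$.

**Proposition 1** *For every $\rho$-instance, the relevant measure, $\rho_f$ or $\rho_p$, is at least $\rho_*:=\rho^2/(72\nu)$.*

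**Proof:**
In the infeasible case, (2.3) and (2.4) give $\rho_p\ge\rho^2/16$.

In the feasible case, let $\bar x:=((p,1),(p,1))$, where $p$ is the center of a common ball of radius $\rho$. Property (2.3) holds for $\bar x$ as well, so $x_0-\frac\rho8\bar x$ and $\bar x-\frac\rho8x_0$ belong to $K$. The point $\bar x$ is primal feasible and $s_0$ is a feasible dual slack. Therefore $\langle\hat s-s_0,\hat x-\bar x\rangle=0$, and
$$\langle\hat s,\bar x\rangle+\langle s_0,\hat x\rangle=\nu+\langle s_0,\bar x\rangle\le9\nu/\rho .$$
Both $\langle\hat s,x_0\rangle$ and $\langle s_0,\hat x\rangle$ are thus at most $72\nu/\rho^2$. It remains to apply (2.1) at $\hat x$ and its dual version at $\hat s$. □

## 3 Following the shifted central path with short messages

Consider the minimizers of
$$\Psi_\mu(u):=\tfrac1\mu\langle s_0,x(u)\rangle+F(x(u)),\qquad\mu\ge1.$$
They form the primal part of the shifted central path of [16], written for the homogeneous equation $x_1=x_2$. The path starts at $u=0$, so the parties need no common point. The method below is an adaptation of [16]; the additional issue is the number of bits sent.

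**Theorem 1** *There is a deterministic detector with $O(\sqrt n\ln\frac n\rho)$ rounds and message length $O(n^2\ln\frac n\rho)$.*

**Proof:**
Let $\lambda(u,\mu)$ be the Newton decrement of $\Psi_\mu$ at $u$. We maintain $\lambda(u,\mu)\le0.1$, starting from $\lambda(0,1)=0$.

Let us first draw consequences of this inequality. Write $x=x(u)$ and $\tau=\tau(u)$. There is a vector $s$ such that $s-s_0/\mu$ is orthogonal to all vectors $(v,v)$ and $\|s+F'(x)\|_x^*\le0.1$. By (2.1),
$$\langle s,h\rangle\ge0.9\|h\|_x\quad\text{for }h\in K. \tag{3.1}$$
From $\langle s-s_0/\mu,x-x_0\rangle=0$ and (2.2) we get
$$\langle s,x_0\rangle\le\langle s,x\rangle+\nu\le2.1\nu .$$
Adding (3.1) for $x_0+h$ and $x_0-h$ shows that $\|h\|_x\le2.5\nu$ when $\|h\|\le\rho/4$. On the other hand, if $\|h\|_x\le1$, then $x\pm h\in K$, which forces $\|h\|\le2\tau$. Thus, for every $h$,
$$\frac{\|h\|}{2\tau}\le\|h\|_x\le\frac{10\nu}\rho\|h\|,\qquad\text{and}\qquad\|F'(x)\|\le\frac{10\nu^{3/2}}\rho. \tag{3.2}$$
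The last bound applies in particular to $s_0$.

If $p\in P_1\cap P_2$, take $h=((p,1),(p,1))$. Then $\langle s,h\rangle=\langle s_0,h\rangle/\mu$, so (3.1) and (3.2) give $\tau\ge\mu\rho/(23\nu^{3/2})$. In view of (2.4), the following rule is correct. Answer "feasible" as soon as $\tau>2/\rho$. Otherwise answer "infeasible" once $\mu>46\nu^{3/2}/\rho^2$.

In one iteration we replace $\mu$ by $\mu/(1-\frac1{20\sqrt\nu})$, which raises the decrement to at most $0.15$. An exact Newton step then reduces it to at most $(0.15/0.85)^2<0.032$. By self-concordance, any point within $0.01$ of the exact Newton point, in the local norm at $u$, has decrement less than $0.1$.

Party 2 sends rounded values of its part of $s_0$ and of the gradient and Hessian of $F_2$. Party 1 computes the step and sends back a rounded new point. As long as $\tau\le2/\rho$, (3.2) bounds all these quantities, and the inverse Hessian of $\Psi_\mu$, by a fixed power of $\nu/\rho$. Hence $O(\ln\frac\nu\rho)$ bits per entry give the required accuracy. The number of iterations is $O(\sqrt\nu\ln\frac\nu\rho)$. □

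## 4 Comparing two paths in low dimension

A *pointer* is an integer in $\{0,\dots,M-1\}$, where $M=2^S$ and $S\ge2$. A *path of length $k$* is any sequence $a=(a_0,\dots,a_k)$ of pointers.

Given two paths $a$ and $z$, we call $t\ge1$ a *departure* if $a_{t-1}=z_{t-1}$ and $a_t\ne z_t$. The pair $(a,z)$ is *even* if $a_0=z_0$, $a\ne z$, and every departure is even. *Odd* pairs are defined in the same way. Our goal in this section is a bilinear function that separates even pairs from odd pairs with a polynomial margin.

### 4.1 Fingerprints and addresses

Let $\ell\ge1$ be an integer and $B\ge2$ a power of two. Let $q$ be the least power of two with $q\ge2B^2S(12S)^\ell$. Set
$$T:=B^\ell,\qquad\eta:=\frac Sq\le\frac1{2B^2(12S)^\ell},\qquad d:=T^2q^4. \tag{4.1}$$
All paths in this section have length $T$.

We identify a pointer with the polynomial over $\mathbb F_2$ whose coefficients are its binary digits. Two distinct pointers agree at fewer than $S$ points of any field of characteristic two. Define
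$$e_t=e_t(a,z):=\tfrac1q\,|\{\alpha\in\mathbb F_q:\ a_t(\alpha)=z_t(\alpha)\}|.$$
Then $e_t=1$ if $a_t=z_t$, and $0\le e_t\le\eta$ otherwise. The function
$$\varphi_t:=e_{t-1}(1-e_t)-2\eta(1-e_{t-1})$$
therefore detects departures:
$$\begin{array}{ll}1-\eta\le\varphi_t\le1&\text{if $t$ is a departure,}\\ \varphi_t=0&\text{if $a_{t-1}=z_{t-1}$ and $a_t=z_t$,}\\ -2\eta\le\varphi_t\le0&\text{if }a_{t-1}\ne z_{t-1}.\end{array} \tag{4.2}$$

The sum of the $\varphi_t$ contains an error of up to $2\eta T$. Removing it by taking $\eta$ of order $1/T$ would cost too many coordinates. Instead we switch off most of the erroneous terms.

A *block of level $j$*, for $0\le j\le\ell$, is a set $I=\{t_0+1,\dots,t_0+B^j\}\subset\{1,\dots,T\}$ with $t_0$ divisible by $B^j$. We call $t_0$ its *anchor*. For $j\ge1$ the block splits into consecutive *children* $I_1,\dots,I_B$ of level $j-1$. The block of level $\ell$ is the *root*.

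Enumerate $\mathbb F_B$ as $\alpha_1,\dots,\alpha_B$. The *address* $\sigma_I(a)$ is the empty sequence for the root, and
$$\sigma_{I_i}(a):=(\sigma_I(a),\,a_{t_0}(\alpha_i)),$$
where $t_0$ is the anchor of $I$. A block has at most $T$ possible addresses.

Let $w_I(a,z)$ be $1$ if $\sigma_I(a)=\sigma_I(z)$ and $0$ otherwise. Then $w_{I_i}=w_Ig_i$, where $g_i$ is the indicator of $a_{t_0}(\alpha_i)=z_{t_0}(\alpha_i)$. Different children use different evaluation points, and so
$$g_1=\dots=g_B=1\ \text{ if }a_{t_0}=z_{t_0},\qquad\sum_{i=1}^Bg_i\le S\ \text{ otherwise.} \tag{4.3}$$

**Lemma 1** *Let $I$ be a block, let $t,t'\in\{0,\dots,T\}$, and let $\psi$ be a function of two variables that is affine in each. Then*
$$w_I\,\psi(e_t,e_{t'})=\langle y(z),E(a)\rangle$$
*with $E(a)\in\{0,1\}^{Tq^4}$. Each entry of $y(z)$ is zero or $q^{-2}$ times a value of $\psi$ on $\{0,1\}^2$. The vector $y(z)$ depends on $z$ only through $\sigma_I(z)$, $z_t$ and $z_{t'}$.*

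**Proof:**
Index the coordinates by an address $\sigma$ and by $\alpha,\gamma,\alpha',\gamma'\in\mathbb F_q$, padding with zeros if necessary. Writing $[\cdot]$ for an indicator, take the entries of $E(a)$ and $y(z)$ to be
$$[\sigma_I(a)=\sigma]\,[a_t(\alpha)=\gamma]\,[a_{t'}(\alpha')=\gamma']$$
and
$$q^{-2}[\sigma_I(z)=\sigma]\,\psi\big([z_t(\alpha)=\gamma],[z_{t'}(\alpha')=\gamma']\big).$$
The inner product is $w_I$ times the average, over independent $\alpha$ and $\alpha'$, of $\psi([a_t(\alpha)=z_t(\alpha)],[a_{t'}(\alpha')=z_{t'}(\alpha')])$. This average equals $\psi(e_t,e_{t'})$. □

### 4.2 The main inequality

**Lemma 2** *If $a_0=z_0$ and $a\ne z$, then $\sum_{t=1}^Tw_{\{t\}}\varphi_t\ge\frac12$.*

**Proof:**
Define $V_{\{t\}}:=\varphi_t$ and $V_I:=\sum_ig_iV_{I_i}$. The sum in the lemma is the value of $V$ at the root. Put
$$N_j:=2\eta S^j,\qquad c_j:=1-\eta-B(N_0+\dots+N_{j-1}).$$
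By (4.1), $c_j\ge1-3\eta BS^\ell\ge\frac12$ for $j\le\ell$. We prove three statements for a block $I$ of level $j$ with anchor $t_0$.

(a) If $a_{t_0}=z_{t_0}$ and the paths agree on $I$, then $V_I=0$.

(b) If $a_{t_0}=z_{t_0}$ and the paths differ somewhere in $I$, then $V_I\ge c_j$.

(c) In all cases $V_I\ge-N_j$.

For $j=0$ these follow from (4.2). Let $j\ge1$, and assume them for level $j-1$. Statement (a) is immediate.

In case (b), all $g_i$ equal one. The paths agree at the anchor of the first child in which they differ, so that child contributes at least $c_{j-1}$. Every other child contributes at least $-N_{j-1}$. This gives $V_I\ge c_{j-1}-BN_{j-1}=c_j$.

If $a_{t_0}=z_{t_0}$, statement (c) follows from (a) and (b). Otherwise at most $S$ of the $g_i$ are nonzero by (4.3), and $V_I\ge-SN_{j-1}=-N_j$.

Statement (b) for the root proves the lemma. □

At each level the length grows by the factor $B$, while the error grows only by the factor $S$. We pay for this with $T$ addresses at each of $T$ positions, which is the origin of the exponent $1/2$.

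**Lemma 3** *There are vectors $E(a),y(z)\in[-1,1]^d$ such that the function $H(a,z):=\langle y(z),E(a)\rangle$ satisfies $|H|\le T$ and $H(z,z)=0$. Moreover, $H\ge\frac12$ on even pairs and $H\le-\frac12$ on odd pairs.*

**Proof:**
Take $H:=\sum_t(-1)^tw_{\{t\}}\varphi_t$. Lemma 1, applied to each term, gives the vectors. The first two properties follow from (4.2).

For an even pair, $\varphi_t\le0$ at every odd $t$. Hence $H\ge\sum_tw_{\{t\}}\varphi_t\ge\frac12$ by Lemma 2. For an odd pair the same argument applies to $-H$. □

## 5 Reusing the coordinates at finer scales

We now pass to paths of length $JT$, for an arbitrary integer $J\ge1$. Giving each segment its own coordinates would multiply the dimension by $J$. We superimpose the segments instead, and cancel the large cross terms with one additional coordinate.

**Lemma 4** *Let $r:=1/(24T)$. For paths of length $JT$ there are vectors $\Gamma(a),G(z)\in R^{d+1}$ of norm at most $2\sqrt d$, and numbers $\omega(z)$, such that the function*
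$$\Lambda(a,z):=\langle G(z),\Gamma(a)\rangle-\omega(z)$$
*satisfies $\Lambda(z,z)=0$. Moreover, $\Lambda\ge\frac14r^{2J-2}$ on even pairs and $\Lambda\le-\frac14r^{2J-2}$ on odd pairs.*

**Proof:**
Let $a^j:=(a_{jT},\dots,a_{(j+1)T})$ for $0\le j<J$. With all indices in this range, define
$$\Gamma(a):=\Big(\sum_jr^jE(a^j),\ \sum_{i<j}r^{i+j}H(a^j,a^i)\Big),\qquad G(z):=\Big(\sum_ir^iy(z^i),\,-1\Big),$$
$$\omega(z):=\sum_{i>j}r^{i+j}H(z^j,z^i).$$
We have $(1-r)^{-2}-1\le3r$. Thus the last coordinate of $\Gamma(a)$ is at most $3rT=\frac18$ in absolute value, and the norm bounds follow.

Expanding the inner product gives $\Lambda(a,z)=\sum_{i,j}r^{i+j}D_{ij}$, where
$$D_{ij}=\begin{cases}H(a^j,z^i)-H(a^j,a^i),&i<j,\\ H(a^i,z^i),&i=j,\\ H(a^j,z^i)-H(z^j,z^i),&i>j.\end{cases}$$
Always $|D_{ij}|\le2T$. Furthermore, $D_{ij}=0$ if $a$ and $z$ have the same segment with index $\min\{i,j\}$. In particular, $\Lambda(z,z)=0$.

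Let $(a,z)$ be even or odd, and let $m$ be the first index with $a^m\ne z^m$. Only terms with $i,j\ge m$ survive, so
$$|\Lambda(a,z)-r^{2m}H(a^m,z^m)|\le2Tr^{2m}\big((1-r)^{-2}-1\big)\le\tfrac14r^{2m}.$$
The segments $a^m$ and $z^m$ begin with the same pointer. Since $T$ is even, they form a pair of the same parity as $(a,z)$. Now apply Lemma 3 and use $m\le J-1$. □

## 6 The complexity of detecting infeasibility

In the *pointer-chasing problem* of length $k$, party $i$ holds a map $f_i$ from pointers to pointers. The *true path* $z$ is given by $z_0=0$ and
$$z_t=f_1(z_{t-1})\ \text{ for odd }t,\qquad z_t=f_2(z_{t-1})\ \text{ for even }t. \tag{6.1}$$
The parties must find the parity of $z_k$. We use the following result of Nisan and Wigderson [18], which was sharpened by Yehudayoff [23].

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. For $k\ge4$, every protocol with shared randomness that solves the pointer-chasing problem with error at most $1/3$, using at most $k-2$ messages, transmits at least $cM/k^2-Ck\log_2M$ bits in the worst case.*

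A round consists of two messages. Hence a protocol with message length $\beta$ needs more than $k/4$ rounds whenever
$$cM/k^2-CkS>k\beta. \tag{6.2}$$

Let us fix the parameters. Given $\epsilon>0$, choose $\ell$ such that $\frac\ell{2\ell+10}>\frac12-\epsilon$, and put
$$\delta:=\frac1{(2\ell+10)(4\ell+4)}.$$
Let $B$ be the largest power of two not exceeding $n^{1/(2\ell+10)}$. For any $S$ with $2\le S\le9n^\delta$, (4.1) gives
$$d=O(B^{2\ell+8}S^{4\ell+4})=O(n^{(2\ell+9)/(2\ell+10)}),$$
with constants depending only on $\ell$. Also $T\ge2^{-\ell}n^{\ell/(2\ell+10)}$. So, for large $n$,
$$8d\le n,\qquad24\,n^{1/2-\epsilon}\ln n\le T\le\sqrt n. \tag{6.3}$$

**Theorem 3** *For every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that the following holds. Let $n\ge n_0$ and*
$$3\ln n\le\ln\tfrac1\rho\le2^{n^\delta}.$$
*Then every detector with message length at most $2^{n^\delta}$ has at least $n^{1/2-\epsilon}\ln\frac1\rho$ rounds. This remains true if $P_1$ and $P_2$ are required to be polytopes.*

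**Proof:**
Use the parameters above, with
$$S:=\lceil8n^\delta\rceil,\qquad J:=\Big\lceil\frac{\ln(1/\rho)}{6\ln n}\Big\rceil,\qquad k:=JT.$$
We convert a pointer-chasing problem of length $k$ into a $\rho$-instance without any communication.

Let $\mathcal A_1$ be the set of paths $a$ with $a_0=0$ that obey the rule (6.1) at all odd $t$ and end at an odd pointer. Let $\mathcal A_2$ be the set of paths with $a_0=0$ that obey (6.1) at all even $t$. Party $i$ knows $\mathcal A_i$. Both sets are nonempty, since $k$ is even. Regarding $R^{d+1}$ as a subspace of $R^n$, define
$$P_i^0:=\frac1{4\sqrt d}\operatorname{conv}\{\Gamma(a):a\in\mathcal A_i\},\qquad P_i:=P_i^0+[-\rho,\rho]^n.$$
These polytopes lie in the unit ball, because $\rho\sqrt n\le\frac12$. Each $P_i$ contains a ball of radius $\rho$.

Let $z$ be the true path. If $z_k$ is odd, then $z\in\mathcal A_1\cap\mathcal A_2$. The sets $P_i^0$ have a common point, and the instance is feasible.

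Suppose that $z_k$ is even. A path $a\in\mathcal A_1$ differs from $z$. It cannot depart from $z$ at an odd position, since both paths follow $f_1$ there. Thus $(a,z)$ is an even pair. In the same way, a path $a'\in\mathcal A_2$ either equals $z$ or forms an odd pair with it. Lemma 4 gives
$$\langle G(z),\Gamma(a)-\Gamma(a')\rangle\ge\tfrac14r^{2J-2}.$$
Hence the distance between $P_1^0$ and $P_2^0$ is at least $r^{2J-2}/(32d)$.

For large $n$ we have $r\ge1/n$. The choice of $J$ and the bound $\rho\le n^{-3}$ then yield
$$r^{2J-2}\ge\rho^{1/3}\ge96\rho^{1/2}\ge96n^{3/2}\rho.$$
So the distance between $P_1$ and $P_2$ is at least $3\rho\sqrt n-2\rho\sqrt n\ge\rho$, and the instance is infeasible.

A detector therefore solves the pointer-chasing problem. For large $n$,
$$k\le\sqrt n\ln\tfrac1\rho\le2^{2n^\delta},\qquad M\ge2^{8n^\delta},$$
so (6.2) holds with $\beta=2^{n^\delta}$. By (6.3), the number of rounds exceeds
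$$\frac k4\ge\frac{T\ln(1/\rho)}{24\ln n}\ge n^{1/2-\epsilon}\ln\frac1\rho.\qquad\square$$

Let us express this in the terms of [16]. Call a method for (2.5) *separable* if it learns about the cone, the barrier, the starting point and the objective only through queries that each concern one factor $K_i$. In one iteration it may send any batch of queries to each factor. The answers may be arbitrary functions of the query and of that factor's data, and the method may compute without limit between iterations.

Such queries include projections onto $K_i$, separation, and derivatives of any barrier for $K_i$ or $K_i^*$, at points chosen by the method.

**Corollary 1** *Let $\epsilon,\delta,n,\rho$ be as in Theorem 3, with $n$ large, and let $\rho_*=\rho^2/(72\nu)$. Consider a separable method that receives at most $2^{n^\delta}$ bits per iteration. Suppose that it decides, with probability at least $2/3$, the feasibility of each problem (2.5) whose measure $\rho_f$ or $\rho_p$ is at least $\rho_*$. Then its worst-case number of iterations is*
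$$\Omega\Big(\nu^{1/2-\epsilon}\ln\frac\nu{\rho_*}\Big).$$

**Proof:**
Both parties run the method with the same random bits, and party $i$ announces the answers concerning $K_i$. By Proposition 1 this is a detector, with one round per iteration. Finally, $\nu=2n+2$, and $\ln(\nu/\rho_*)\le3\ln\frac1\rho$ for large $n$. □

## 7 Linear programs of polynomial size

For a single segment, the inequality of Lemma 2 can be replaced by a short list of inequalities, each involving at most three pointers. This gives hard instances of ordinary size.

Consider the following problem. Each party holds a list of linear inequalities in $n$ variables. All coefficients and right-hand sides lie in $[-1,1]$ and have a common denominator at most $n$. It is promised that either some $x\in[0,1]^n$ satisfies both lists, or every $x\in[0,1]^n$ violates some inequality by at least $1/n$. The parties must decide which case holds, with error at most $1/3$.

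Theorem 1 solves this problem in $O(\sqrt n\ln n)$ rounds. If both solution sets in the cube are nonempty, scale them by $1/(2\sqrt n)$ and add to each a ball of radius $\rho=1/(6n^2)$.

**Theorem 4** *Let $\epsilon>0$ and $h\ge1$. For large $n$, every protocol for this problem with message length at most $n^h$ has at least $n^{1/2-\epsilon}$ rounds, even when the lists contain at most $n^{3h+11}$ inequalities in total.*

**Proof:**
Use the parameters of Section 6 with $S:=\lceil(h+3)\log_2n\rceil$ and $k:=T$. Then (6.2) holds for $\beta=n^h$ and large $n$. By (6.3), it suffices to encode pointer chasing of length $T$.

*The inequalities.* For a block $I$ with anchor $t_0$ and last position $t'$, put
$$X_I:=w_Ie_{t_0}(1-e_{t'}),\qquad Y_I:=w_I(1-e_{t_0}).$$
If $I$ has children, let $t_i$ be the last position of $I_i$, and put
$$U_i:=w_Ie_{t_0}(1-e_{t_i})\quad(0\le i\le B),\qquad Z_i:=w_{I_i}(1-e_{t_0})\quad(1\le i\le B).$$
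We identify $U_B$ with $X_I$. For all paths $a$ and $z$, and for $1\le i\le B$,
$$U_0\le\eta Y_I,\qquad\sum_{i=1}^BZ_i\le SY_I, \tag{7.1}$$
$$U_i\le U_{i-1}+X_{I_i}+2\eta Y_I,\qquad Y_{I_i}\le U_{i-1}+2Z_i. \tag{7.2}$$

To check these, suppose first that $a_{t_0}=z_{t_0}$. Then both sides of each inequality in (7.1) vanish, and $Y_{I_i}=U_{i-1}$. The remaining inequality follows from $1-e_{t_i}\le1-e_{t_{i-1}}e_{t_i}$. If $a_{t_0}\ne z_{t_0}$, all four inequalities follow from $e_{t_0}\le\eta\le\frac12$ and (4.3).

If both $a$ and $z$ obey (6.1) at position $t$, then $t$ is not a departure, and (4.2) gives
$$X_{\{t\}}\le2\eta Y_{\{t\}}. \tag{7.3}$$
Finally, if $a_0=z_0=0$, $a_T$ is odd and $z_T$ is even, then the root $I^*$ satisfies
$$Y_{I^*}\le0,\qquad X_{I^*}\ge\tfrac12. \tag{7.4}$$

*The linear program.* We have introduced at most $8T$ functions $X,Y,U,Z$. Give each its own group of $Tq^4$ variables; this uses at most $8d\le n$ variables. For each $z$, Lemma 1 turns each function into a linear form in its group, with coefficients $0$ or $q^{-2}$. These forms are nonnegative on $[0,1]^n$. For each path $a$ there is a point of $\{0,1\}^n$ at which all the forms, for all $z$, take the values of the corresponding functions at $(a,z)$.

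From now on the letters $X,Y,U,Z$ denote these forms. Party 1 lists (7.1) and (7.2) for all $z$, and (7.4) for all $z$ with $z_0=0$ and $z_T$ even. For each $t$, the party that owns position $t$ lists (7.3) for all $z$ obeying (6.1) at $t$.

There are at most $8T$ families of inequalities. Within a family, an inequality depends on $z$ only through one address and at most three pointers. The total number is thus at most $8T^2M^3\le n^{3h+11}$. All data are multiples of $q^{-3}$ in $[-1,1]$, and $q^3\le n$.

If the true path ends at an odd pointer, the point that corresponds to it satisfies both lists.

*The infeasible case.* Suppose that the true path $z$ ends at an even pointer. Let $x\in[0,1]^n$ violate each inequality by at most $\xi\ge0$. We use only the inequalities that belong to this $z$. Put $N'_j:=2B\eta(12S)^j$, so that $N'_j\le1/B$ for $j\le\ell$ by (4.1). We claim that every block of level $j$ satisfies
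$$X_I\le N'_jY_I+(12B)^j\xi. \tag{7.5}$$

For $j=0$ this follows from (7.3). For $j\ge1$, write $N:=N'_{j-1}$ and $\zeta:=(12B)^{j-1}\xi$. Combining (7.2) with (7.5) for $I_i$ gives
$$U_i\le(1+N)U_{i-1}+2NZ_i+2\eta Y_I+3\zeta.$$
All terms are nonnegative, and $(1+N)^B\le3$. Iterating and then using (7.1), we obtain
$$X_I\le3\Big(U_0+2N\sum_iZ_i+2B\eta Y_I+3B\zeta\Big)\le(6SN+9B\eta)Y_I+3(2+3B)\zeta.$$
Since $9B\eta\le6SN$ and $3(2+3B)\le12B$, this proves (7.5).

At the root, (7.4) and (7.5) give $\frac12-\xi\le\xi+12^\ell T\xi$. As $T\le\sqrt n$, it follows that $\xi\ge1/n$ for large $n$. So the promise holds, and the answer determines the parity of $z_T$. □

**Corollary 2** *Let $\epsilon>0$ and $h\ge1$. For large $n$, a randomized algorithm with $n^h$ bits of memory that reads the inequalities as a stream needs at least $n^{1/2-\epsilon}$ passes to solve the problem of Theorem 4.*

**Proof:**
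Place the list of party 1 before that of party 2. The parties simulate one pass in two rounds by sending each other the contents of the memory, and use one more round to announce the answer. Apply Theorem 4 with $\epsilon/2$ in place of $\epsilon$. □

Two questions remain open. We do not know whether the factor $n^\epsilon$ between Theorems 1 and 3 can be reduced to a power of $\ln n$ for messages of polynomial length. Nor do we know how far the factor $\ln\frac1\rho$ persists when the number of inequalities is polynomial in $n$.
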